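# Eigenvector overlaps of the product of Ginibre matrices from a single Gaussian vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the limiting law, found by Burda, Spisak and Vivo, for the overlap of left and right eigenvectors of the product of $m$ independent $N\times N$ complex Ginibre matrices. An exact change of variables expresses the overlap density through the root of a scalar equation containing one Gaussian vector. For fixed $m$ and $z\neq0$, the limit then follows from the law of large numbers and the Fuss–Catalan law for singular values. The same limit holds for $m\ge2$ complex elliptic Gaussian factors with arbitrary fixed eccentricities, provided that the first or the last factor is neither Hermitian nor anti-Hermitian. For Ginibre factors we also prove the conjectured formula $O=1+(m/2)(N-1)$ for the integrated overlap.

## I. Introduction

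The eigenvalues of products of Gaussian random matrices are well understood [1–3], and so are their singular values [4–6]. Eigenvectors are harder to control. Their non-orthogonality is measured by the overlap of Chalker and Mehlig [7], which is an unbounded function of the matrix. Burda, Spisak and Vivo [8] obtained the limiting overlap density for products of Ginibre and elliptic matrices, and conjectured the value of its integral at finite $N$ in the Ginibre case.

The derivation in Ref. [8] replaces the product by a block matrix, sums planar diagrams for its generalized Green function, and solves the Dyson–Schwinger equations with an ansatz. Belinschi, Nowak, Speicher and Tarnowski [9] reached the Ginibre result independently, by a shorter route based on operator-valued subordination and the Haagerup–Larsen theorem. Both derivations, as well as the recent one in Ref. [10], rest on a relation between the overlap and the regularized Green function [11]. That relation arises when the regulator is removed at finite $N$, but it is applied with $N\to\infty$ taken first. A proof along those lines would also have to justify this exchange of limits.

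In this paper we use neither a regulator nor a block matrix. We first integrate out one Ginibre matrix exactly (Sec. IV). The calculation begins with a Kac–Rice count of eigenpairs [12], equivalent to the partial Schur decomposition of Refs. [13–15]. It leads to an integral over a sphere and a half-line, of a type usually treated by the Laplace method; see Refs. [15, 16] for deformed Ginibre matrices. Our main observation, which we have not found in earlier work, is that the determinant in this integral is itself a Jacobian. The integral therefore collapses to an average over one Gaussian vector.

The limiting law for Ginibre factors then takes a few lines (Secs. V and VI). Its only input from random matrix theory is the limiting distribution of singular values. In the remaining sections we apply the same formula to elliptic factors and to the conjecture.

## II. Definitions

Let $X$ be an $N\times N$ complex matrix with simple eigenvalues $\Lambda_\alpha$, left eigenvectors $L_\alpha$ (rows) and right eigenvectors $R_\alpha$ (columns). The diagonal overlap is

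$$
O_{\alpha\alpha}=\frac{\|L_\alpha\|^2\,\|R_\alpha\|^2}{|L_\alpha R_\alpha|^2}. \tag{1}
$$

For random $X$ we define, as in Ref. [8], the overlap density, its growth rate and the global overlap by

$$
O_N(z)=\Big\langle \frac1N\sum_{\alpha}O_{\alpha\alpha}\,\delta(z-\Lambda_\alpha)\Big\rangle,\qquad
o_N(z)=\frac{O_N(z)}{N},\qquad O=\int d^2z\,O_N(z). \tag{2}
$$

In our ensembles the density will turn out to have a version that is continuous for $z\ne0$. Pointwise statements refer to this version.

Angular brackets denote averages. We write $\mathrm{tr}=N^{-1}\mathrm{Tr}$ and $x_+=\max(x,0)$, and use the operator norm for matrices.

## III. Product of Ginibre and elliptic matrices

A Ginibre matrix has independent, centered, circularly symmetric complex Gaussian entries of variance $1/N$. We consider the product

$$
X=X_1X_2\cdots X_m,\qquad X_i=\sqrt{\kappa_i}\,H_i+\sqrt{1-|\kappa_i|}\,G_i,\qquad \kappa_i\in[-1,1]. \tag{3}
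$$

Here the $G_i$ are Ginibre matrices and the $H_i$ are GUE matrices with entries of variance $1/N$, all independent. The root $\sqrt{\kappa_i}$ is imaginary for $\kappa_i<0$. For $|\kappa_i|<1$ the factor $X_i$ has the elliptic density used in Ref. [8], and $\kappa_i=0$ is the Ginibre case. The endpoints $\kappa_i=\pm1$ are the Hermitian and anti-Hermitian limits.

**Theorem 1.** *Fix $m$ and $\kappa_1,\dots,\kappa_m$. Suppose that either (a) $m\ge1$ and all $\kappa_i=0$, or (b) $m\ge2$ and $\min(|\kappa_1|,|\kappa_m|)<1$. Then, for every $z\neq0$,*

$$
\lim_{N\to\infty}o_N(z)=o(z):=\frac1\pi\,|z|^{\frac2m-2}\Big(1-|z|^{\frac2m}\Big)_+ . \tag{4}
$$

Case (b) contains all products of two or more non-degenerate elliptic matrices, and also the product of a Ginibre and a GUE matrix simulated in Ref. [8]. Some restriction at the endpoints is needed. For two GUE matrices, the first factor is positive definite with positive probability. The spectrum is then real, so the planar density $O_N(z)$ does not exist.

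**Theorem 2.** *For the product of $m$ Ginibre matrices, and all $m,N\ge1$,*

$$
O=1+\frac m2(N-1). \tag{5}
$$

## IV. Calculation of the overlap for finite $N$

Let $K$ and $M$ be fixed matrices with $M$ invertible, and let $G$ be a Ginibre matrix. Set

$$
X=(K+G)M,\qquad A=zM^{-1}-K,\qquad a=A^\dagger A, \tag{6}
$$

so that $z-X=(A-G)M$. Let $g$ be a Gaussian vector distributed as a column of $G$. The function

$$
h(s)=g^\dagger(s+a)^{-1}g,\qquad s>0, \tag{7}
$$

decreases strictly to zero. Denote by $s_*$ the root of $h(s)=1$, and by $u_*$ the unit vector $(s_*+a)^{-1/2}g$. If there is no positive root, put $s_*=0$ and $u_*=0$.

**Lemma.** *For every $N$, the matrix (6) satisfies*

$$
o_N(z)=\frac1\pi\Big\langle s_*\,\|M^{-1}u_*\|^2\Big\rangle . \tag{8}
$$

*Proof.* Multiply $K$, $G$ and $g$ by $\sqrt N$ and divide $M$ by $\sqrt N$. This leaves $X$ and $u_*$ unchanged and multiplies the right-hand side of Eq. (8) by $N^2$. We may thus work with entries of unit variance, and show that the right-hand side equals $NO_N(z)$.

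*Step 1: counting eigenpairs.* Since $X$ has a density, almost surely its eigenvalues are simple and none of its eigenvectors lies in a prescribed hyperplane. Each right eigenvector can therefore be normalized as $R=M^{-1}y$, with $y=(1,w)^T$ and $w\in\mathbb C^{N-1}$. Let $b$ be the first column of $G$, and let a prime denote deletion of the first column. The eigenvalue equation $Gy=Ay$ reads

$$
b=Ay-G'w .
$$

For fixed $G'$ this is a holomorphic map $(z,w)\mapsto b$, and the preimages of $b$ are the eigenpairs of $X$. Its complex Jacobian is

$$
J=\det\big(R\,\big|\,A'-G'\big)=LR,
$$

where $L$ is the row of cofactors of the first column. The row $L$ annihilates $A'-G'$, and hence also the first column of $A-G$, which is $-(A'-G')w$. At a simple eigenvalue, $L$ is thus a left eigenvector of $X$ and $J\ne0$. The real Jacobian $|J|^2$ cancels the denominator of Eq. (1).

The zeros of the polynomial $J$ form a null set in the variables $(z,w,G')$. Changing variables from $b$ to $(z,w)$, with all preimages counted, we get

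$$
NO_N(z)=\int d^{2N-2}w\;\|M^{-1}y\|^2\;\frac{e^{-\|Ay\|^2/\|y\|^2}}{(\pi\|y\|^2)^N}\;\Big\langle\|L\|^2\;\Big|\;Gy=Ay\Big\rangle .
$$

The middle factor is the density of $Gy$ at the point $Ay$.

Put $u=y/\|y\|$ and complete it to a unitary matrix $(u|V)$. The matrix $GV$ is standard Gaussian and independent of $Gy$. Under the condition $Gy=Ay$ we have

$$
\mathrm{adj}(A-G)=yL,\qquad (A-G)(u|V)=(0|Z),\qquad Z=AV-GV.
$$

A unitary factor does not change the Hilbert–Schmidt norm of the adjugate, so $\|y\|^2\|L\|^2=\det Z^\dagger Z$. Moreover, $\|y\|^{-2N}d^{2N-2}w$ is the volume element of projective space. On functions independent of the phase of $u$ it equals $dS(u)/2\pi$, where $dS$ is the surface measure of the unit sphere in $\mathbb C^N$. Hence

$$
NO_N(z)=\frac1{2\pi^{N+1}}\int dS(u)\;e^{-u^\dagger au}\,\|M^{-1}u\|^2\,\big\langle\det Z^\dagger Z\big\rangle . \tag{9}
$$

*Step 2: averaging the determinant.* The number $\det Z^\dagger Z$ is the squared norm of the exterior product of the $N-1$ columns of $Z$. Expand this product, taking each column either from $AV$ or from $GV$. Cross terms average to zero, because the columns of $GV$ have independent uniform phases.

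Adjoining an independent Gaussian vector to $j$ vectors multiplies their mean squared volume by $N-j$. A term with $k$ columns from $AV$ therefore contributes their Gram determinant times $(N-k)!$. Writing $e_k$ for the sum of the principal $k\times k$ minors, we find

$$
\begin{aligned}
\big\langle\det Z^\dagger Z\big\rangle&=\sum_{k=0}^{N-1}(N-k)!\,e_k(V^\dagger aV)=\int_0^\infty ds\;s\,e^{-s}\det(s+V^\dagger aV)\\
&=\int_0^\infty ds\;s\,e^{-s}\,\det(s+a)\;u^\dagger(s+a)^{-1}u .
\end{aligned} \tag{10}
$$

The last equality is Cramer's rule.

*Step 3: recognizing a Jacobian.* Substitute $g=(s+a)^{1/2}u$. This maps the pairs $(s,u)$ bijectively onto the vectors $g$ with $s_*>0$, and the inverse map is $g\mapsto(s_*,u_*)$. Its differential is

$$
dg=(s+a)^{1/2}\Big[du+\tfrac12(s+a)^{-1}u\,ds\Big].
$$

The first factor has real determinant $\det(s+a)$. In the bracket, only the component of $\frac12(s+a)^{-1}u$ normal to the sphere contributes to the volume. Thus

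$$
d^{2N}g=\tfrac12\det(s+a)\;u^\dagger(s+a)^{-1}u\;ds\,dS(u),\qquad \|g\|^2=s+u^\dagger au . \tag{11}
$$

Equations (9)–(11) combine to

$$
NO_N(z)=\frac1\pi\int\frac{d^{2N}g}{\pi^N}\;e^{-\|g\|^2}\,s_*\,\|M^{-1}u_*\|^2 ,
$$

as claimed. ∎

We return to variance $1/N$. By conditioning, Eq. (8) also holds when $K$ and $M$ are random and independent of $G$ and $g$. The second relation in Eq. (11), together with $zM^{-1}=A+K$, gives the bounds

$$
s_*\le\|g\|^2,\qquad |z|\,\|M^{-1}u_*\|\le\|g\|+\|K\| . \tag{12}
$$

The root $s_*$ is continuous in $z$, and so is $u_*$ wherever $s_*>0$. By Eq. (12) and dominated convergence, the right-hand side of Eq. (8) is continuous for $z\ne0$ whenever $\langle\|K\|^2\rangle<\infty$.

## V. Examples

For a single Ginibre matrix we have $K=0$, $M=1$ and $a=|z|^2$. The Lemma gives

$$
o_N(z)=\frac1\pi\Big\langle\big(\|g\|^2-|z|^2\big)_+\Big\rangle .
$$

The Chalker–Mehlig law $\pi^{-1}(1-|z|^2)_+$ thus reflects the fact that $\|g\|^2\to1$.

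For the product of $m$ Ginibre matrices, take $K=0$, $G=X_1$ and $M=X_2\cdots X_m$. Now $a=|z|^2(MM^\dagger)^{-1}$. When $s_*>0$, Eq. (11) gives $|z|^2\|M^{-1}u_*\|^2=\|g\|^2-s_*$. Therefore

$$
o_N(z)=\frac{\big\langle s_*\,(\|g\|^2-s_*)\big\rangle}{\pi|z|^2},\qquad
h(s)=\sum_{j=1}^N\frac{|g_j|^2\,\mu_j}{|z|^2+s\mu_j}. \tag{13}
$$

Here $\mu_j$ are the eigenvalues of $MM^\dagger$, and $g_j$ are the components of $g$ in an orthonormal eigenbasis.

## VI. Large $N$ limit

We need two standard facts. First, if a Hermitian matrix $Q$ is independent of $g$, then conditionally on $Q$,

$$
\langle g^\dagger Qg\rangle=\mathrm{tr}\,Q,\qquad \mathrm{Var}(g^\dagger Qg)=\frac{\mathrm{tr}\,Q^2}{N}\le\frac{\|Q\|^2}{N}. \tag{14}
$$

Second, let $M$ be a product of $m-1$ independent Ginibre matrices. The empirical distribution of the $\mu_j$ then converges weakly, in probability, to the Fuss–Catalan law $\nu$ [4, 5]. This law has compact support in $[0,\infty)$, and its moment generating function satisfies

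$$
B(x)=\int\frac{d\nu(\mu)}{1-x\mu},\qquad B=1+xB^m\quad(x\le0). \tag{15}
$$

For $m=1$ it is the unit mass at $\mu=1$.

Fix $z\ne0$ and $s>0$. These two facts give, in probability, $\|g\|^2\to1$ and

$$
h(s)\to h_\infty(s)=\int\frac{\mu\,d\nu(\mu)}{|z|^2+s\mu}.
$$

At $x=-s/|z|^2$ we have $B=1-sh_\infty>0$, so Eq. (15) becomes

$$
s\,h_\infty+\big(|z|^2h_\infty\big)^{1/m}=1 .
$$

The left-hand side increases with $h_\infty$. Hence $h_\infty(s)>1$ for $s<1-|z|^{2/m}$, and $h_\infty(s)<1$ for $s>1-|z|^{2/m}$. Since $s_*>s$ is equivalent to $h(s)>1$, it follows that

$$
s_*\to s_0=\big(1-|z|^{2/m}\big)_+
$$

in probability. The quantity averaged in Eq. (13) lies between $0$ and $\|g\|^4$. Its second moment is bounded in $N$, so its mean converges as well:

$$
o_N(z)\to\frac{s_0(1-s_0)}{\pi|z|^2}=\frac1\pi\,|z|^{\frac2m-2}\Big(1-|z|^{\frac2m}\Big)_+ .
$$

This proves Theorem 1(a). ∎

## VII. Product of elliptic Gaussian matrices

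Let $m\ge2$. Transposition reverses the order of the factors and preserves their distributions, the eigenvalues and the overlaps. We may therefore assume $t=1-|\kappa_1|>0$. The product (3) has the form (6) with

$$
G=G_1,\qquad K=\sqrt{\kappa_1/t}\;H_1,\qquad M=\sqrt t\;X_2\cdots X_m .
$$

We compare it with a second ensemble, in which every $H_i$ is replaced by an independent Ginibre matrix. In that ensemble all $X_i$ are Ginibre matrices, so the limit of $o_N(z)$ is known from Sec. VI. It suffices to show that the right-hand side of Eq. (8) has the same limit in both ensembles.

We use two standard properties of GUE matrices [17, 18]. Their norms converge in probability to $2$ and have moments bounded in $N$. In addition, the normalized trace of a word in independent GUE matrices converges in probability to the sum over non-crossing pairings of its letters, where a pair $Y,Y'$ has weight $\langle\mathrm{tr}\,YY'\rangle$. By linearity the pairing rule applies to $Y_1=K$, $Y_i=X_i$ for $i\ge2$, and their adjoints.

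*The traces of words in $KM$, $(KM)^\dagger$ and $M^\dagger M$ have the same limits in both ensembles.* This is a combinatorial form of the independence of eccentricities noticed in Ref. [1]. Regard the letter $Y_i$ as a step from $i$ to $i+1$ modulo $m$, and $Y_i^\dagger$ as the reverse step. Each of our words is then a closed walk.

A non-crossing pairing always contains a pair of neighbors, and their indices must agree if its weight is nonzero. Since $m\ge2$, neither $Y_iY_i$ nor $Y_i^\dagger Y_i^\dagger$ occurs in a walk. The pair is thus a step followed by its reverse, and deleting it leaves a closed walk. By induction, only the weights $\langle\mathrm{tr}\,Y_iY_i^\dagger\rangle$ appear. These agree in the two ensembles, which proves the claim.

Now fix $z\neq0$. For $s>0$ put

$$
S(s)=M^{-1}(s+a)^{-1/2},\qquad q(s)=\|S(s)g\|^2,
$$

so that $\|M^{-1}u_*\|^2=q(s_*)$ when $s_*>0$. From $zM^{-1}=A+K$ and $\partial_sS=-\frac12S(s+a)^{-1}$ we get

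$$
\|S\|\le\frac{1+\|K\|/\sqrt s}{|z|},\qquad \|\partial_sS\|\le\frac{\|S\|}{2s}. \tag{16}
$$

The averages of $h(s)$ and $q(s)$ over $g$ are $\mathrm{tr}(T^{-1}M^\dagger M)$ and $\mathrm{tr}\,T^{-1}$, where

$$
T=(SS^\dagger)^{-1}=sM^\dagger M+(z-KM)^\dagger(z-KM).
$$

By Eq. (16) and the norm bounds, the spectrum of $T$ lies in a fixed compact subset of $(0,\infty)$ with probability tending to one. On this set $1/x$ is a uniform limit of polynomials. The claim above and Eq. (14) now show that $h(s)$ and $q(s)$ converge in probability to constants $h_\infty(s)$ and $q_\infty(s)$, which are common to both ensembles.

It remains to evaluate at $s=s_*$. We have $h_\infty(s)\le1/s$, so $s_0=\inf\{s>0:h_\infty(s)<1\}$ is finite. For $s<s'$, the resolvent identity and the Cauchy–Schwarz inequality, applied to $\mathrm{tr}(s+a)^{-1}$, give

$$
h_\infty(s)-h_\infty(s')\ge(s'-s)\,h_\infty(s')^2 .
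$$

Hence $h_\infty>1$ below $s_0$ and $h_\infty<1$ above it. As before, $s_*\to s_0$ in probability.

If $s_0>0$, the derivative bound in Eq. (16) gives $s_*\|M^{-1}u_*\|^2\to s_0\,q_\infty(s_0)$ in probability. If $s_0=0$, the same quantity tends to zero by Eq. (12). In either case Eq. (12) bounds its second moment uniformly in $N$, so its mean converges. The limit is the same in both ensembles, which proves Theorem 1(b). ∎

## VIII. Proof of the conjecture

We integrate Eq. (13) over the plane. Put $x=|z|^2$, $w_j=|g_j|^2$ and $W=\sum_jw_j$. Then

$$
O=N\Big\langle\int_0^\infty s_*(W-s_*)\,\frac{dx}{x}\Big\rangle .
$$

Where $s_*>0$, the equation $h(s_*)=1$ is solved explicitly in the variable $y=x/s_*$:

$$
s_*=\sum_j\frac{w_j\,\mu_j}{y+\mu_j},\qquad W-s_*=\sum_k\frac{w_k\,y}{y+\mu_k}.
$$

As $y$ runs from $0$ to $\infty$, the variable $x=ys_*$ increases and $s_*$ falls from $W$ to $0$. Using $dx/x=dy/y+ds_*/s_*$, we obtain

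$$
\int_0^\infty s_*(W-s_*)\,\frac{dx}x=\sum_{j,k}w_jw_k\,\frac{\mu_j\log(\mu_j/\mu_k)}{\mu_j-\mu_k}-\frac{W^2}2 ,
$$

with coinciding arguments understood by continuity. Given $M$, we have $\langle w_jw_k\rangle=(1+\delta_{jk})/N^2$. Therefore

$$
NO=2N+\langle D\rangle-\frac{N(N+1)}2,\qquad D=\sum_{j<k}\frac{\mu_j+\mu_k}{\mu_j-\mu_k}\,\log\frac{\mu_j}{\mu_k}. \tag{17}
$$

In the Appendix we show that

$$
\langle D\rangle=\frac{m+1}2\,N(N-1). \tag{18}
$$

Substitution in Eq. (17) gives $O=1+(m/2)(N-1)$, which is Theorem 2. ∎

In particular, $\int o_N\,d^2z\to m/2=\int o\,d^2z$. By Scheffé's lemma, for Ginibre factors the convergence in Theorem 1 also holds in $L^1(\mathbb C)$.

## IX. Conclusions

We have reduced the mean diagonal overlap of a matrix $(K+G)M$ to the scalar equation $g^\dagger(s+A^\dagger A)^{-1}g=1$. The overlap itself is unbounded, but the variable that replaces it obeys the elementary bounds (12). For this reason the law of large numbers suffices to take the limit at any $z\neq0$, including points on the edge of the spectrum.

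Our argument needs a Ginibre component in an outer factor, so it does not cover products with $|\kappa_1|=|\kappa_m|=1$. For elliptic factors we have proved convergence of the density, but have not studied its integral over the whole plane. It would be interesting to find a counterpart of Eq. (8) for off-diagonal overlaps.

## Appendix: Calculation of the average (18)

For $m=1$ all $\mu_j$ equal $1$, and $D=N(N-1)$. Let $p=m-1\ge1$. Since $D$ is scale invariant, we may take factors with entries of unit variance. By Ref. [6], the squared singular values of a product of $p$ such matrices have joint density proportional to

$$
\Delta(\mu)\,\det\big[\omega_{l-1}(\mu_j)\big]_{j,l=1}^N,\qquad \Delta(\mu)=\prod_{j<k}(\mu_k-\mu_j).
$$

The weights $\omega_l$ are positive, with moments

$$
\int_0^\infty\mu^b\,\omega_l(\mu)\,d\mu=\Gamma(b+1)^{p-1}\,\Gamma(b+1+l),\qquad b>-1. \tag{A1}
$$

Take $b_k=\frac{N-1}2+t\big(k-\frac{N+1}2\big)$ with $t$ near $1$, and put $\theta_{jk}=\frac12\log(\mu_k/\mu_j)$. The Vandermonde formula gives

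$$
F(t):=\Big\langle\frac{\det[\mu_j^{b_k}]}{\Delta(\mu)}\Big\rangle=\Big\langle\prod_{j<k}\frac{\sinh t\theta_{jk}}{\sinh\theta_{jk}}\Big\rangle .
$$

Thus $F(1)=1$ and $F'(1)=\langle D\rangle/2$. Differentiation under the average is allowed, because expanding the determinants reduces $F$ to a finite sum of products of the integrals (A1).

On the other hand, $\Gamma(b+1+l)/\Gamma(b+1)$ is a monic polynomial of degree $l$ in $b$. The Andréief identity therefore yields

$$
F(t)\propto\Delta(b)\prod_k\Gamma(b_k+1)^p\propto t^{N(N-1)/2}\prod_k\Gamma(b_k+1)^p,
$$

with constants independent of $t$. We take the logarithmic derivative at $t=1$. With $\psi=\Gamma'/\Gamma$ and $\psi(l+1)-\psi(l)=1/l$, we find

$$
\langle D\rangle=N(N-1)+p\sum_{j<k}\big[\psi(k)-\psi(j)\big]=N(N-1)+p\sum_{l=1}^{N-1}\frac{l(N-l)}{l}=\Big(1+\frac p2\Big)N(N-1).
$$

This is Eq. (18).
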